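\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\G}{\mathcal G}
\newcommand{\I}{\mathcal I}
\newcommand{\Id}{\mathbf I}

\title{The minimal delay of invertible variance stabilization and
normalization for Poisson and chi-squared noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The likelihood ratio Haar transform is an invertible map designed to bring
Poisson or scaled chi-squared noise close to Gaussian white noise. Each of
its outputs depends on the whole record. We determine how much of this
look-ahead is unavoidable. A transform has delay $D$ if each output can be
computed, and each input recovered, $D$ steps later; it may be randomized
and have unlimited memory. We ask that the joint law of the first $n$
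outputs approach that of a deterministic vector plus standard Gaussian white
noise, in Hellinger distance and uniformly over signals with values in a
fixed compact interval of positive means. For both types of noise, this is
possible if and only if $D/\sqrt{\log n}\to\infty$ when the signal is an
unknown constant, and if and only if $D/n^{1/6}\to\infty$ when it is
Lipschitz. For transforms that work on fixed consecutive blocks, as decimated
Haar transforms do, the critical orders are the squares of these, $\log n$
and $n^{1/3}$. The lower bounds hold in every non-Gaussian one-parameter
natural exponential family. The bound for blocks is attained by an explicit
Haar transform. The general bound is attained by an existence construction
that uses a Skorokhod embedding with a controlled clock.
\end{abstract}

\section{Introduction}

A common way of removing Poisson or multiplicative noise is to transform the
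data so that the noise looks Gaussian and white, apply a smoother designed
for such noise, and transform back. The square root of \citet{ansc} and the
logarithm act on one observation at a time, and at that level normality and
constant variance are competing aims \citep{efron}. Multiscale transforms
ease the conflict by pooling observations. In particular, the likelihood
ratio Haar (LRH) transform of \citet{f17} replaces each Haar coefficient by a
signed root likelihood ratio statistic and then inverts the Haar transform.
That paper proves that the map is invertible for Poisson and scaled
chi-squared data, and gives numerical evidence that its output is close to a
signal plus i.i.d.\ standard normal noise.

The price of pooling is that no output of the LRH transform is available
until the last observation has arrived. This matters whenever data are
processed as a stream. We ask how far the waiting time can be reduced, by any
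invertible transform at all, if the whole output vector is to be
asymptotically Gaussian with white noise.

The answer is governed by a number $\nu$, equal to $\log n$ for constant
signals and to $n^{1/3}$ for Lipschitz signals. These are the familiar orders
of the cumulative squared error in predicting such signals from past data.
For Poisson and chi-squared noise with means in a fixed compact interval, we
show that a transform working on fixed blocks needs blocks much longer than
$\nu$, and that such blocks suffice. Fixed blocks are not optimal, however.
Without them, a delay much larger than $\sqrt\nu$ is necessary and
sufficient. We also find the order of the smallest Hellinger distance in a
range of delays that extends past each threshold.

The closest earlier work falls into two groups. Within the smoothing
literature, the LRH transform follows the Haar-Fisz transform of \citet{fn04}.
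\citet{zfs08} stabilize filtered counts, and \citet{bcz10} stabilize binned
data from exponential families. These papers do not give lower bounds over
all transforms.

Approximation of the joint law is the subject of asymptotic equivalence
theory. \citet{gn98} prove that regression in an exponential family is
equivalent to a Gaussian model for smoothness above $1/2$, with no constraint
on the order in which data are used. \citet{bclz} give an explicit invertible
Haar-type map for Poisson processes; see also \citet{rsh}. Their map treats
cells separately, and for cells of length $D$ the bound in their Theorem~3
contains a term of order $n/D^2$. It therefore needs $D\gg n^{1/2}$, which is
the shortest delay we know of in earlier work. At the other extreme,
\citet{lbp} and \citet{ir26} consider reductions between models that act on
one coordinate at a time. We are not aware of an earlier lower bound on the
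delay.

Several of our tools are borrowed. Exact normal scores in the Haar pyramid
are used by \citet{bclz}, localization by a preliminary estimator by
\citet{gn98}, and Skorokhod embedding as a way of coupling likelihoods by
\citet{gn06}. The logarithm for constant signals has the same origin as in
\citet{riss}. The new steps are a bound on how much skewness a delay can
remove from the score of a stretch of outputs, and a feedback rule that keeps
the embedding clock within a fixed distance of real time at the smallest
possible order of cost.

Section~\ref{sec:set} sets up the problem and Section~\ref{sec:con} describes
two transforms. Section~\ref{sec:th} states the results, and
Section~\ref{sec:link} draws the consequences for the LRH transform.
Section~\ref{sec:disc} discusses their limits. All proofs are in the appendix.

\section{General setting}
\label{sec:set}

Let $X_i\sim F(\theta_i)$, $i\ge1$, be independent. Here $F$ is a
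non-degenerate natural exponential family, with densities
$\exp\{\eta x-\psi(\eta)\}$ with respect to a fixed measure and with mean
$\theta=\psi'(\eta)$. The main examples are $\mathrm{Pois}(\theta)$ and
$\theta m^{-1}\chi^2_m$ with $m$ fixed and known. Fix a compact interval
$\I$ of positive length in the interior of the range of means, and a constant
$L\ge0$. The signal $\Theta=(\theta_i)_{i\ge1}$ belongs to
\[
\mathcal S_n=\{\Theta:\ \theta_i\in\I,\ |\theta_{i+1}-\theta_i|\le L/n
\text{ for all } i\}.
\]
Thus $L=0$ gives constant signals and $L>0$ gives Lipschitz signals. Put
\[
\nu=\log n\quad\text{if } L=0,\qquad \nu=n^{1/3}\quad\text{if } L>0.
\]

\subsection{Transforms with bounded delay}

A \emph{transform} $G$ is a measurable map from $(X_1,X_2,\ldots)$ and an
independent random element $U$ to real outputs $Y_1,Y_2,\ldots$. The map and
the law of $U$ may depend on $n$, $F$, $\I$ and $L$, but not on $\Theta$. The
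element $U$ is needed to turn counts into continuous variables. We say that
$G$ has \emph{slack $d$ at time $t$} if
\begin{enumerate}
\item $Y_1,\ldots,Y_t$ are functions of $X_1,\ldots,X_{t+d}$ and $U$;
\item $X_1,\ldots,X_{t-d}$ are almost surely functions of $Y_1,\ldots,Y_t$.
\end{enumerate}
The laws of finitely many observations under different signals are
equivalent, so ``almost surely'' does not depend on $\Theta$. For an integer
$D\ge1$, we consider two classes of transforms and attach a number $\ell$ to
each.
\begin{description}
\item[Delay $D$.] The transform has slack $D$ at all times. We put $\ell=D^2$.
\item[Block length $D$.] The transform has slack $0$ along a deterministic
increasing sequence of times that starts at $0$ and has gaps at most $D$. We
call these times cut points, and put $\ell=D$.
\end{description}
The second class is contained in the first. In both, an output may depend on
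the entire past. A transform of a finite record is covered by setting
$Y_i=X_i$ for $i>n$. Both halves of the definition of slack are needed:
without the second, one could output pure noise.

\subsection{Distance from Gaussian white noise}

Write $H^2(R,Q)=1-\int\sqrt{dR\,dQ}$ for the squared Hellinger distance. The
total variation distance satisfies $H^2\le\mathrm{TV}\le\sqrt2H$ and
$(1-H^2)^2\le1-\mathrm{TV}^2$. With $R_\Theta$ denoting the law of
$(Y_1,\ldots,Y_n)$, define
\[
\mathcal D_n(G)=\sup_{\Theta\in\mathcal S_n}\ \inf_{\mu\in\mathbb R^n}
H^2\{R_\Theta,N(\mu,\Id)\}.
\]
The mean $\mu$ may depend on the signal in any way. If
$\mathcal D_n(G)\to0$, then the probability of every event concerning the
outputs can be computed, with vanishing error, in a Gaussian model.

\section{Specific constructions: Poisson and chi-squared}
\label{sec:con}

In this section $F$ is Poisson or chi-squared. Let $f(\theta)=2\sqrt\theta$
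or $f(\theta)=(m/2)^{1/2}\log\theta$, respectively, so that
$df/d\eta=\{\psi''(\eta)\}^{1/2}$. Let $M\ge2$ be a power of two, fixed in
the appendix, and let $b$ be the largest power of two with $Mb\le D$. We
assume that $D$ is large.

\subsection{The calibrated Haar transform}
\label{ssec:rigid}

The \emph{normal score} of a variable $\xi$ with distribution function $\Pi$
is $\Phi^{-1}[\Pi(\xi-)+V\{\Pi(\xi)-\Pi(\xi-)\}]$, where $V$ is an independent
uniform variable on $(0,1)$. It is standard normal and determines $\xi$ almost
surely.

Take a block of dyadic length and the support of its Haar coefficient at scale
$j$ and location $k$. If the signal is constant, the sum over the left half
of the support, given the sum over the whole support, has a known binomial or
scaled beta law. Let $z_{j,k}$ be its normal score under that law. Conditioning
successively down the pyramid shows that, for a constant signal, the $z_{j,k}$
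are i.i.d.\ standard normal and independent of the block total. Together with
the total, they determine the block. The algorithm is as follows.
\begin{enumerate}
\item Let $t_0=Mb$ and $S=X_1+\cdots+X_{t_0}$. The first $t_0$ outputs are the
inverse Haar transform of the details $z_{j,k}$ and a smooth coefficient
$\tilde s$. In the Poisson case,
$\tilde s=2\,\mathrm{sign}(S+V)|S+V|^{1/2}$ with $V$ uniform on
$[-1/2,1/2)$. In the chi-squared case, $\tilde s=t_0^{1/2}f(S/t_0)$.
\item For $e\ge0$, put $n_e=t_e$ if $L=0$ and
$n_e=\min(t_e,\lfloor n^{2/3}\rfloor)$ if $L>0$. Put
$T_e=b\lfloor n_e/(Mb)\rfloor$ and $t_{e+1}=t_e+T_e$. We call
$(t_e,t_{e+1}]$ an \emph{epoch}. Among $n_e+1$ equispaced points spanning $\I$,
let $\vartheta_e$ be the one nearest to the mean of the last $n_e$
observations before the epoch.
\item Divide the epoch into blocks of length $b$. On each block, let $(Z_i)$
be the inverse Haar transform of the details $z_{j,k}$ and of the normal score
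of the block total, the latter computed as if the data were i.i.d.\
$F(\vartheta_e)$. We call this the \emph{rigid map}.
\item Output $Y_i=f(\vartheta_e)+Z_i$.
\end{enumerate}
The inverse recovers $\vartheta_e$ from data that it has already recovered.
Hence this transform has block length $D$.

\subsection{The elastic transform}
\label{ssec:elastic}

The second transform differs only in step 3, and only in epochs with
$T_e\ge b^2$. There it uses the \emph{elastic map}, in which a block of inputs
occupies a random amount of output time. Write $T=T_e=\bar kb$ and
$\vartheta=\vartheta_e$, and count time from the start of the epoch. It is
easiest to describe the inverse first, starting from $Z\sim N(0,\Id_T)$.

Lemma~\ref{lem:emb} provides a Brownian stopping time $\tau$ with
$|\tau-b|\le b^{2/3}$, and a function $\phi$ of the stopped path. The value
of $\phi$ is a vector of $b$ i.i.d.\ $F(\vartheta)$ variables, and the sum of
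their standardized values nearly equals the endpoint of the path. We also use
the fact that any law on a Polish space is a Borel image of any atomless law
on $\mathbb R$.
\begin{enumerate}
\item Build a Brownian motion $W$ on $[0,T]$. Its increment over
$[(j-1)b,jb]$ is the sum of the $j$th block of $Z$. Its bridge over that
interval is a Borel function of the difference of the first two entries of
the block.
\item Put $\sigma_0=0$ and $x_k=\sigma_k/b-k$, so that $x_k$ is the lag of the
clock, measured in blocks. For $k=1,\ldots,\bar k-1$, define
\begin{equation}
\label{eq:clock}
a_k=1-\frac{x_{k-1}}{b(1-x_{k-1}^2)^4},\quad
B^{(k)}_s=\frac{W_{\sigma_{k-1}+a_ks}-W_{\sigma_{k-1}}}{\sqrt{a_k}},\quad
\sigma_k=\sigma_{k-1}+a_k\tau(B^{(k)}).
\end{equation}
Let $\omega_k$ be the path of $B^{(k)}$ on $[0,\tau(B^{(k)})]$. The $k$th
block of $X$ is $\phi(\omega_k)$.
\item For $k=\bar k$, take $a_k=1-x_{k-1}$ and stop $B^{(k)}$ at time $b$, so
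that $\sigma_{\bar k}=T$. Call this path $\omega_{\bar k}$. The last block of
$X$ is any Borel function of its endpoint with law $F(\vartheta)^{\otimes b}$.
\end{enumerate}
Lemma~\ref{lem:clock} shows that $|x_k|<1$ and $a_k>0$ throughout. The forward
map reverses these steps. It draws $\omega_k$ from its conditional law given
the $k$th block of $X$, assembles $W$, and draws each block of $Z$ from its
conditional law given the corresponding piece of $W$.

\section{Theoretical analysis of the minimal delay}
\label{sec:th}

Constants in this section, and the meaning of ``large $n$'', depend only on
$F$, $\I$ and $L$. Each theorem applies to either class of transforms, with
the corresponding value of $\ell$.

\begin{theorem}
\label{th:low}
Suppose that $F$ is not a Gaussian location family. There is a constant $c>0$
such that, for all large $n$ and all $D\ge1$ with $\ell\le\nu^{4/3}$, every
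transform in the class satisfies
\[
\mathcal D_n(G)\ge c\min(1,\nu/\ell).
\]
If $\ell/\nu\to0$, then $\inf_G\mathcal D_n(G)\to1$.
\end{theorem}

\begin{theorem}
\label{th:up}
Suppose that $F$ is Poisson or scaled chi-squared. There is a constant $C$
such that, for all large $n$ and all $D\ge1$ with $\ell\le\nu^{4/3}$, the class
contains a transform for which
\[
\sup_{\Theta\in\mathcal S_n}
H^2\big\{R_\Theta,\,N\big((f(\theta_i))_{i\le n},\Id\big)\big\}\le C\nu/\ell .
\]
For $D$ above a constant, one can take the calibrated Haar transform for block
length $D$, and the elastic transform for delay $D$.
\end{theorem}

For these two families, $\inf_G\mathcal D_n(G)$ is therefore of exact order
$\min(1,\nu/\ell)$ when $\ell\le\nu^{4/3}$. Both classes grow with $D$.
It follows, with no restriction on $D$, that $\inf_G\mathcal D_n(G)\to0$ if and
only if $D$ divided by the entry below tends to infinity.

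\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Constant signals & Lipschitz signals\\
\hline
Block length $D$ & $\log n$ & $n^{1/3}$\\
Delay $D$ & $\sqrt{\log n}$ & $n^{1/6}$\\
\hline
\end{tabular}
\end{center}

The square root has a simple explanation. The score of $T$ observations has a
third cumulant of order $T$, while the score of a Gaussian shift has none. A
delay blurs the ends of a stretch of $T$ outputs, but this changes the third
cumulant of their conditional score by only $O(D\sqrt T)$. Stretches whose
length is a large multiple of $D^2$ must therefore have a skewed score. Each of
them adds to the squared Hellinger distance an amount comparable to the
current squared error in predicting the signal. The total is $\nu/D^2$.
Between cut points there is no blurring, and stretches of length of order $D$
are enough.

The elastic transform meets this bound from the other side. A Skorokhod
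embedding matches the two scores exactly, but its clock drifts by about $D$
in $D^2$ steps. Correcting the drift takes a relative change of speed of
order $1/D$, which costs $1/D^2$ per observation.

\section{Links with the likelihood ratio Haar transform}
\label{sec:link}

The direct way to shorten the delay of the LRH transform is to stop its
pyramid after $j$ scales. This gives a transform of block length $2^j$. It
remains one if the LRH coefficients $g_{j,k}$ are replaced by other statistics,
if the smooth coefficients are transformed, or if either is tuned on earlier
blocks, provided that the data can be recovered at the end of each block.

Let $n=2^J$. By Theorem~\ref{th:low}, no such variant achieves
$\mathcal D_n\to0$ for Lipschitz signals unless $j-J/3\to\infty$. For constant
signals the condition is $j-\log_2J\to\infty$. The latter is then also necessary
for any larger class, including the piecewise-constant signals studied by
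\citet{f17}.

For constant and Lipschitz signals, Theorem~\ref{th:up} shows that these
numbers of scales are enough. The calibrated Haar transform uses the exact
normal score $z_{j,k}$ in place of $g_{j,k}$, which is normal only
asymptotically, and it normalizes the smooth coefficients with the help of
past data. To do better by an order of magnitude, one must give up fixed block
boundaries.

\section{Additional discussion}
\label{sec:disc}

Allowing correlated output noise does not help. Theorem~\ref{th:low} holds
with $\Id$ replaced by any nonsingular covariance matrix that does not depend
on the signal. Indeed, whitening by a lower triangular Cholesky factor
preserves the slack at every time.

Our criterion concerns the joint law of all the outputs. A transform can fail
it and still have nearly normal marginals or work well with a particular
smoother, so the lower bounds do not conflict with the numerical findings of
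\citet{f17}.

The upper bounds do not cover signals with jumps, or means tending to zero,
and we have not determined sharp constants. The elastic map stores a Brownian
bridge in one real number. It proves that the lower bound is sharp, but it is
not a practical algorithm. Whether a numerically stable transform can attain
the same delay is left open.

\appendix
\section{Technical results}

Below, $c$ and $C$ are positive constants that may change from line to line,
and $\|\cdot\|_p$ is the $L^p$ norm. Let $\G_t=\sigma(Y_1,\ldots,Y_t)$ and
$E_t=E(\cdot\,|\,\G_t)$. At a natural parameter $\eta$ with mean in $\I$, put
\[
\kappa(u)=\psi(\eta+u)-\psi(\eta)-u\psi'(\eta)=\psi''(\eta)u^2/2+O(|u|^3).
\]
This expansion for small $u$, and all moment bounds, are uniform over $\I$.

\begin{lemma}
\label{lem:chain}
Let $R$ and $Q$ be laws of a vector divided into finitely many consecutive
pieces, which are independent under $Q$. Let $H_k$ be the Hellinger distance
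between the law of the $k$th piece under $Q$ and its conditional law, given the
earlier pieces, under $R$. Then, for $x>0$,
\[
x\Big\{R\Big(\sum_kH_k^2\ge x\Big)-\mathrm{TV}(R,Q)\Big\}\le H^2(R,Q)
\le\sum_k(E_RH_k^4)^{1/2}.
\]
\end{lemma}

{\bf Proof.} Let $R_k$ and $Q_k$ be the laws of the first $k$ pieces.
Telescoping their affinities, as in (3.3) of \citet{bclz}, gives
$H^2(R,Q)=\sum_k\int H_k^2\sqrt{dR_{k-1}dQ_{k-1}}$. The upper bound follows by
the Cauchy--Schwarz inequality. Conditional affinities are at most one, so the
same sum is at least $\int\sum_kH_k^2\sqrt{dR\,dQ}$. The lower bound follows
from $\sqrt{dR\,dQ}\ge\min(dR,dQ)$. \hfill$\Box$

\begin{lemma}
\label{lem:asym}
For laws $R_\pm$ on a Euclidean space, with densities $r_\pm$ with respect to
any dominating measure, put
\[
\Psi=\int\frac{(\sqrt{r_+}-\sqrt{r_-})^3}{\sqrt{r_+}+\sqrt{r_-}},\qquad
\Xi=\int\frac{(\sqrt{r_+}-\sqrt{r_-})^4}{(\sqrt{r_+}+\sqrt{r_-})^2},
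\]
where $0/0=0$. Suppose that $\Xi\le z^4$ with $0<z\le1/8$. Then, for any
$Q_\pm=N(\mu_\pm,\Id)$,
\[
h:=H(R_+,Q_+)+H(R_-,Q_-)\ge\min(z,\,c|\Psi|/z^2),
\]
with an absolute constant $c$.
\end{lemma}

{\bf Proof.} Assume that $h\le z$, and let $\Psi_Q$ and $\Xi_Q$ be the same
functionals for $Q_\pm$. The reflection $y\mapsto\mu_++\mu_--y$ exchanges
$Q_+$ and $Q_-$, so $\Psi_Q=0$. By the Cauchy--Schwarz inequality,
$H^2(R_+,R_-)\le\Xi^{1/2}\le z^2$, and so $H(Q_+,Q_-)\le2z$. With
$\rho=|\mu_+-\mu_-|$, this says that $1-e^{-\rho^2/8}\le4z^2$, whence
$\rho\le6z$. For a standard normal $Z$, we obtain
$\Xi_Q\le E(e^{\rho Z/2-\rho^2/4}-1)^4\le Cz^4$.

On the nonnegative quadrant, both partial derivatives of $(y-x)^3/(x+y)$ are
bounded in absolute value by $4(y-x)^2/(x+y)$. This bound is convex, so on any
segment it is at most the sum of its values at the endpoints. Apply the mean
value theorem between $(\sqrt{r_-},\sqrt{r_+})$ and $(\sqrt{q_-},\sqrt{q_+})$,
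using a measure that dominates all four laws. Integration and the
Cauchy--Schwarz inequality give
$|\Psi-\Psi_Q|\le4\sqrt2(\Xi^{1/2}+\Xi_Q^{1/2})h\le Cz^2h$. \hfill$\Box$

\medskip

For the lower bound, fix an arbitrary choice of target means $\mu(\Theta)$.
For a window $(s,t]\subset(0,n]$, let $H_{s,t}(\Theta)$ be the Hellinger
distance between the conditional law of $(Y_{s+1},\ldots,Y_t)$ given $\G_s$
under $\Theta$, and the corresponding marginal of $N(\mu(\Theta),\Id)$. It is
a $\G_s$-measurable random variable. If $F$ is not Gaussian, the analytic
function $\psi'''$ is not identically zero. Shrinking $\I$, which only
decreases $\mathcal D_n$, we may assume in the lower bound that
$|\psi'''|\ge\gamma>0$ for all means in $\I$.

\begin{lemma}
\label{lem:win}
For every $\epsilon>0$, there are $c_1,c_2>0$ and an integer $T^*\ge1$ with the
following property. Let $G$ have slack $d\le s$ at times $s$ and $t=s+T$.
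Let $\Theta^0,\Theta^+,\Theta^-$ be signals with values in $\I$ whose natural
parameters are constant on $(s-d,t+d]$, equal to $\eta$, $\eta+\delta$ and
$\eta-\delta$ with $\delta>0$. If $T\ge T^*(1+d^2)$ and
$\delta^2T^{3/2}\le c_1$, then
\[
P_{\Theta^0}\{H_{s,t}(\Theta^+)+H_{s,t}(\Theta^-)<c_2\delta\}\le\epsilon .
\]
\end{lemma}

{\bf Proof.} All expectations are under $\Theta^0$. Put $z=\delta\sqrt T$,
which is small if $c_1$ is small, and note that $2d\le T$. Let $S$, $A$ and $B$
be the sums of $X_i-\psi'(\eta)$ over $(s-d,t+d]$, $(s-d,s+d]$ and $(t-d,t+d]$,
respectively. The likelihood ratios of the observations in $(s-d,t+d]$ are
\[
\Lambda_\pm=\exp\{\pm\delta S-(T+2d)\kappa(\pm\delta)\}
=1\pm\delta S+S_2+\rho_\pm ,
\]
where $S_2=\delta^2\{S^2-(T+2d)\psi''(\eta)\}/2$. For each fixed $p$, we have
$\|S\|_p\le C\sqrt T$ and, if $c_1$ is small, $Ee^{p\delta|S|}\le C$. Taylor's
formula and H\"older's inequality therefore give
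\begin{equation}
\label{eq:norms}
\|S\|_5\le C\sqrt T,\quad \|S_2\|_5\le Cz^2,\quad\|\rho_\pm\|_5\le Cz^3,\quad
\|A\|_5+\|B\|_5\le C\sqrt d .
\end{equation}
By Markov's inequality, there is a $\G_s$-event of probability at least
$1-\epsilon$ on which (\ref{eq:norms}) holds for the conditional norms given
$\G_s$, with $C$ depending on $\epsilon$. We work conditionally on $\G_s$, on
this event. All $O(\cdot)$ terms refer to the conditional $L^5$ norm. Their
constants depend on $\epsilon$, but not on $T^*$ or $c_1$.

We first expand the conditional likelihood ratios of the outputs. Let
$\Lambda^0_\pm$ be the likelihood ratio of $X_1,\ldots,X_{s-d}$, which is
$\G_s$-measurable. Both $\G_s$ and $\G_t$ are contained in
$\sigma(X_1,\ldots,X_{t+d},U)$, so the likelihood ratios on these
$\sigma$-fields are $\Lambda^0_\pm E_s\Lambda_\pm$ and
$\Lambda^0_\pm E_t\Lambda_\pm$. The conditional likelihood ratio of the window
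is thus $\lambda_\pm=E_t\Lambda_\pm/E_s\Lambda_\pm$. Put $\Delta=E_tS-E_sS$.
Since $1/E_s\Lambda_\pm=1\mp\delta E_sS+O(z^2)$, we have
\[
\lambda_\pm=1\pm\delta\Delta+\{E_tS_2-E_sS_2-\delta^2\Delta E_sS\}+O(z^3).
\]
The term in braces does not depend on the sign. Writing $\lambda_\pm=w\pm v$,
we obtain
\begin{equation}
\label{eq:vw}
v=\delta\Delta+O(z^3)=O(z),\qquad w=1+O(z^2).
\end{equation}

We next compute the third moment of $S-E_sS$ in two ways. This variable is
$A-E_sA$ plus a sum of $T$ centred observations that are independent of
$(\G_s,A)$. Hence
\[
E_s(S-E_sS)^3=\psi'''(\eta)T+O(d^{3/2}).
\]
On the other hand, $S-B$ is $\G_t$-measurable, so $S-E_sS=\Delta+B'$ with
$B'=B-E_tB$. As $\Delta$ is $\G_t$-measurable, $E_s(\Delta^2B')=0$. Therefore
\[
E_s(S-E_sS)^3=E_s\Delta^3+3E_s(\Delta B'^2)+E_sB'^3=E_s\Delta^3+O(d\sqrt T).
\]
Both errors are $O(T/\sqrt{T^*})$. For large $T^*$, it follows that
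$|E_s\Delta^3|\ge\gamma T/2$.

Finally, apply Lemma~\ref{lem:asym} to the conditional laws of the window under
$\Theta^\pm$, with the conditional law under $\Theta^0$ as dominating measure.
The integrand of $\Psi$ is $2v^3/(w+\sqrt{w^2-v^2})^2$. For $|v|\le w$, it
differs from $v^3/2$ by at most $C(|v|^5+|w-1|^{5/2})$. Indeed, if $|v|\le1/4$
and $|w-1|\le1/2$, the difference is at most $C|v|^3(v^2+|w-1|)$, and Young's
inequality applies. Otherwise the claimed bound stays away from zero, while the
integrand is at most $2|v|$ in absolute value. By (\ref{eq:vw}),
\[
\Psi=\tfrac12\delta^3E_s\Delta^3+O(z^5).
\]
Since $z^5\le c_1\delta^3T$, we have $|\Psi|\ge\gamma\delta^3T/8$ for small
$c_1$. The integrand of $\Xi$ is at most $2v^4/w^3\le16v^4+4(w-1)^2$, as one
sees by treating $w\ge1/2$ and $w<1/2$ separately. So $\Xi=O(z^4)$, and
Lemma~\ref{lem:asym} gives
$H_{s,t}(\Theta^+)+H_{s,t}(\Theta^-)\ge c\min(z,\delta^3T/z^2)=c\delta$.
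\hfill$\Box$

\medskip

{\bf Proof of Theorem \ref{th:low}.} Fix $\epsilon\in(0,1)$ and a power of two
$K\ge4/\epsilon$. Put $\epsilon'=\epsilon/(8K)$, and take $c_1,c_2,T^*$ from
Lemma~\ref{lem:win} with $\epsilon'$ in place of $\epsilon$. Constants in this
proof may depend on $\epsilon$, and $n$ is large. We use disjoint windows
$(s_k,t_k]\subset(0,n]$ with lengths between $2T^*\ell$ and $3T^*\ell$. For
delay $D$, we take $d=D$. For block length $D$, we take $d=0$ and choose the
endpoints among the cut points. In both cases the lengths are at least
$T^*(1+d^2)$.

We shall choose the windows, numbers $\delta_k>0$ and a finite set
$\mathcal T\subset\mathcal S_n$ with the following properties.
\begin{enumerate}
\item[(a)] For each $k$, the set $\mathcal T$ splits into groups of $K$
signals. Within a group, the natural parameters are constant on
$(s_k-d,t_k+d]$ and form an arithmetic progression with step $\delta_k$.
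\item[(b)] The members of a group, and their pairwise midpoints in the natural
parameter, induce laws on $\G_{s_k}$ that are within $\epsilon'$ of each other
in total variation.
\item[(c)] $(K\delta_k)^2(3T^*\ell)^{3/2}\le c_1$ for all $k$, and
$\sum_k\delta_k^2\ge c\nu/\ell$.
\end{enumerate}
Let $[\eta_0,\eta_0+\beta]$ be the natural parameter interval corresponding to
$\I$, and let $c_0>0$ be a small constant.

If $L=0$, let the windows tile an interval that starts in $[\sqrt n,2\sqrt n]$
and ends in $[n/2,n]$. Let $\delta_k$ be the largest number of the form
$\beta2^{-i}$ not exceeding $c_0s_k^{-1/2}$, and let $\delta_*=\min_k\delta_k$.
Let $\mathcal T$ consist of the constant signals with natural parameters
$\eta_0+j\delta_*$, $0\le j<\beta/\delta_*$. Then (a) holds because $K$,
$\delta_k/\delta_*$ and $\beta/(K\delta_k)$ are all powers of two. The
$\sigma$-field $\G_{s_k}$ depends on at most $2s_k$ observations. By Pinsker's
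inequality, the distances in (b) are at most $CK\delta_k\sqrt{s_k}\le CKc_0$.
The first part of (c) follows from $\delta_k\le c_0n^{-1/4}$ and
$\ell\le(\log n)^{4/3}$. The second follows from
$\sum_k1/s_k\ge(3T^*\ell)^{-1}\log(\sqrt n/4)$.

If $L>0$, put $p=\lfloor n^{2/3}\rfloor$ and
$\delta_k=\delta=c_0n^{-1/3}$. Take $\lfloor n/(3p)\rfloor$ disjoint intervals
of length $3p$ in $(0,n]$. Let $\varphi_j$ vanish outside the $j$th interval,
rise linearly to one on its first third, equal one on its middle third, and
fall linearly to zero on its last third. Let $\mathcal T$ consist of the
signals with natural parameters
\[
\eta_0+\delta\sum_ju_j\varphi_j(i),\qquad u_j\in\{0,\ldots,K-1\}.
\]
These belong to $\mathcal S_n$ if $c_0$ is small. Since
$D\le\ell\le n^{4/9}=o(p)$, we can place at least $cn/\ell$ windows so that
each $(s_k-d,t_k+d]$ lies in a middle third. For a window in the $j$th
interval, form the groups by varying $u_j$ only. This gives (a). The distances
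in (b) are at most $CK\delta\sqrt p\le CKc_0$. Finally,
$\delta^2\ell^{3/2}\le c_0^2$ and $\sum_k\delta_k^2\ge cn^{1/3}/\ell$, which
gives (c) for small $c_0$.

In either case, write $H_k=H_{s_k,t_k}$. Fix $k$ and a group
$\Theta^1,\ldots,\Theta^K$, and consider the events
$\mathcal E_j=\{H_k(\Theta^j)<c_2\delta_k/4\}$. For $i\ne j$,
Lemma~\ref{lem:win} shows that $\mathcal E_i\cap\mathcal E_j$ has probability
at most $\epsilon'$ under the midpoint of $\Theta^i$ and $\Theta^j$. By (b), it
has probability at most $2\epsilon'$ under $\Theta^1$. Bonferroni's inequality
gives $\sum_jP_{\Theta^1}(\mathcal E_j)\le1+K^2\epsilon'$. Using (b) again,
\[
K^{-1}\sum_jP_{\Theta^j}(\mathcal E_j)\le K^{-1}+K\epsilon'+\epsilon'
\le\epsilon/2 .
\]
Average over the groups, and then over $k$ with weights $\delta_k^2$. Some
$\Theta\in\mathcal T$ must satisfy
\[
\sum_k\delta_k^2P_\Theta\{H_k(\Theta)<c_2\delta_k/4\}
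\le\frac\epsilon2\sum_k\delta_k^2 .
\]
By Markov's inequality and (c), with $P_\Theta$-probability at least
$1-\epsilon$,
\[
\sum_kH_k(\Theta)^2\ge\frac{c_2^2}{32}\sum_k\delta_k^2\ge x:=c\nu/\ell .
\]
Apply Lemma~\ref{lem:chain} to $R_\Theta$ and $N(\mu(\Theta),\Id)$, taking as
pieces the windows and the remaining intervals of $(0,n]$. It yields
\[
\mathrm{TV}\ge H^2\ge x(1-\epsilon-\mathrm{TV}).
\]
Take $\epsilon=1/2$. Either $\mathrm{TV}\ge1/4$, in which case $H^2\ge1/32$, or
$H^2\ge x/4$. Since $\mu(\cdot)$ was arbitrary, the first assertion follows.
For general $\epsilon$, we have $\mathrm{TV}\ge(1-\epsilon)x/(1+x)$. Letting
$\nu/\ell\to\infty$ and then $\epsilon\to0$ proves the second assertion.
\hfill$\Box$

\medskip

The upper bound uses three published results, besides standard martingale
inequalities.
\begin{enumerate}
\item[(D)] If $\xi$ is centred with finite variance, there is a stopping time
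$\tau_1$ of the natural filtration of a Brownian motion $B$ such that
$B_{\tau_1}$ has the law of $\xi$ and $E\tau_1=E\xi^2$ \citep{dub}.
\item[(B)] If $\xi_1,\ldots,\xi_b$ are i.i.d.\ with mean zero and variance one,
and $Z$ is the normal score of their sum, then
$\|\sum_i\xi_i-\sqrt bZ\|_4\le C(E\xi_1^6)^{1/4}$. This is the case $p=4$ of
the transport bound in Theorem~1.1 of \citet{bob}, since the quantile coupling
is optimal on the line.
\item[(P)] If $S\sim\mathrm{Pois}(\lambda)$ and $V$ is independent and uniform
on $[-1/2,1/2)$, the squared Hellinger distance between the law of
$2\,\mathrm{sign}(S+V)|S+V|^{1/2}$ and $N(2\sqrt\lambda,1)$ is at most
$C/\lambda$ \citep[Theorem~4]{bclz}.
\end{enumerate}
In the next three lemmas, $b$ exceeds a large constant, the $X_i$ are i.i.d.\
$F(\vartheta)$, and $\xi_i$ is $X_i$ standardized to mean zero and variance one.
All constants are uniform in $\vartheta\in\I$.

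\begin{lemma}
\label{lem:emb}
There are a stopping time $\tau$ of a Brownian motion $B$, and a function
$\phi=(X_1,\ldots,X_b)$ of the path on $[0,\tau]$ with law
$F(\vartheta)^{\otimes b}$, such that
\[
|\tau-b|\le b^{2/3},\quad|E\tau-b|\le C,\quad E(\tau-b)^2\le Cb,\quad
\Big\|\sum_{i\le b}\xi_i-B_\tau\Big\|_4\le Cb^{-1/2}.
\]
\end{lemma}

{\bf Proof.} Apply (D) $b$ times in succession. This gives i.i.d.\
standardized observations $\xi^*_1,\ldots,\xi^*_b$ with sum $B_{\tau^*}$, where
$\tau^*$ is a sum of $b$ i.i.d.\ times of mean one. The Burkholder--Davis--Gundy
and Doob inequalities give $E\tau_1^p\le C_pE|\xi_1|^{2p}$ for $p\ge1$. Hence
$\|\tau^*-b\|_{48}\le C\sqrt b$.

Let $\tau$ be the point of $[b-b^{2/3},b+b^{2/3}]$ nearest to $\tau^*$. It is a
stopping time, and $P(\tau\ne\tau^*)\le Cb^{-8}$. The first three bounds follow.
On $\{\tau^*\le\tau\}$, put $\xi=\xi^*$. If the complementary event has positive
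probability, $B_1$ is atomless conditionally on it. On that event, let $\xi$ be
a Borel function of $B_1$ with the same conditional law as $\xi^*$. Then $\xi$
is determined by the stopped path and has the law of $\xi^*$. The variable
$\sum_i\xi_i-B_\tau$ vanishes on $\{\tau=\tau^*\}$ and has $L^8$ norm at most
$C\sqrt b$. H\"older's inequality gives the last bound. \hfill$\Box$

\begin{lemma}
\label{lem:clock}
In (\ref{eq:clock}), for $1\le k<\bar k$, we have $|x_k|<1$, $1/2\le a_k\le3/2$
and $\|a_k-1\|_4\le C/b$.
\end{lemma}

{\bf Proof.} Write $x=x_{k-1}$, $y=1-x^2$ and $u=a_k-1=-x/(by^4)$. Then
\[
x_k-x=u+(1+u)\zeta,\qquad\zeta=\tau(B^{(k)})/b-1 .
\]
Extend $W$ independently beyond $T$ for the purpose of defining $B^{(k)}$. By
the strong Markov property and scaling, $B^{(k)}$ is a Brownian motion
independent of the path of $W$ up to $\sigma_{k-1}$. Thus $\zeta$ is independent
of $x$, with $|\zeta|\le b^{-1/3}$, $|E\zeta|\le C/b$ and $E\zeta^2\le C/b$.

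We claim that $y\ge b^{-1/6}/2$ at every step. This holds for $x_0=0$. If it
holds at a given step, then $|u|\le16b^{-1/3}\le1/2$ and
$|x_k-x|\le18b^{-1/3}$, so $y$ changes by $O(b^{-1/3})$. This proves the claim
for the next step when $y\ge3b^{-1/6}/4$. If $y<3b^{-1/6}/4$, then $|x|$ is close
to one and $|u|\ge2b^{-1/3}\ge|(1+u)\zeta|$. The step is then directed towards
zero and does not cross it, so $y$ does not decrease. The claim follows, and
with it the first two assertions.

Let $g(x)=(1-x^2)^{-16}$. We have $g'(x)=32xy^{-17}$, and $g''\le Cy^{-18}$
between $x$ and $x_k$. The claim also gives $u^2\le64/(by^2)$. By Taylor's
formula,
\[
E\{g(x_k)\,|\,x\}-g(x)\le b^{-1}(-32x^2y^{-21}+Cy^{-20})
\le b^{-1}\{C-g(x)\},
\]
where the last step uses $x^2=1-y$. By induction, $Eg(x_k)\le C$ for all $k$.
Since $u^4\le b^{-4}g(x)$, the last assertion follows. \hfill$\Box$

\begin{lemma}
\label{lem:maps}
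On an epoch of length $T=\bar kb$, the rigid and the elastic maps both give
$Z\sim N(0,\Id_T)$. The rigid map has slack $0$ at multiples of $b$. The elastic
map has slack $2b$ at all times and slack $0$ at $T$. For deterministic weights
with $|w_i|\le\bar w$ and $|w_{i+1}-w_i|\le w'$,
\begin{equation}
\label{eq:coup}
\Big\|\sum_{i\le T}w_i(\xi_i-Z_i)\Big\|_4^2\le C(\bar w^2\Omega+w'^2b^2T),
\end{equation}
where $\Omega=T/b$ for the rigid map and $\Omega=T/b^2+b$ for the elastic map.
\end{lemma}

{\bf Proof.} The assertions on the law and the slack of the rigid map follow
from its definition. For the elastic map, consider the inverse construction in
Section~\ref{ssec:elastic}. The paths $\omega_k$ are independent, and the $k$th
block of $X$ is a function of $\omega_k$ with law $F(\vartheta)^{\otimes b}$.
Likewise, the blocks of $Z$ are independent, and each piece of $W$ is a function
of its own block. The paths $\omega_1,\ldots,\omega_k$ and the restriction of
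$W$ to $[0,\sigma_k]$ determine each other. The forward map therefore reproduces
the joint law of $(X,Z)$ in the inverse construction. In particular, $Z$ is
standard normal and the inverse recovers $X$ almost surely.

By Lemma~\ref{lem:clock}, $|\sigma_k-kb|<b$. Hence the first $k+1$ blocks of
$X$ suffice to generate the first $k$ blocks of $Z$, and the first $k+1$ blocks
of $Z$ determine the first $k$ blocks of $X$. Together with
$\sigma_{\bar k}=T$, this proves the assertions on the slack.

To prove (\ref{eq:coup}), replace $w_i$ by $w_{kb}$ throughout the $k$th block.
This changes each of $\sum w_i\xi_i$ and $\sum w_iZ_i$ by at most $Cw'b\sqrt T$
in $L^4$. Let $S_k$ be the sum of the $\xi_i$ over the $k$th block. For the rigid
map, what remains is $\sum_kw_{kb}e_k$, where $e_k$ is $S_k$ minus the $k$th
block sum of $Z$. By (B), $\|e_k\|_4\le C$.

For the elastic map, the difference
\[
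\sum_kw_{kb}(W_{kb}-W_{(k-1)b})-\sum_kw_{kb}(W_{\sigma_k}-W_{\sigma_{k-1}})
\]
is a stochastic integral over $[0,T]$. Its integrand is predictable because the
$\sigma_k$ are stopping times, and is bounded by $w'b$ because
$|\sigma_k-kb|<b$. Its $L^4$ norm is thus at most $Cw'b\sqrt T$. What remains is
again $\sum_kw_{kb}e_k$, now with $e_k=S_k-\sqrt{a_k}\,\hat B_k$, where
$\hat B_k$ is the endpoint of $\omega_k$. The speed $a_k$ is a function of the
earlier paths, and $\|\hat B_k\|_4\le C\sqrt b$. For $k<\bar k$,
Lemmas~\ref{lem:emb} and~\ref{lem:clock} give
\[
\|e_k\|_4\le\|S_k-\hat B_k\|_4+\|a_k-1\|_4\|\hat B_k\|_4\le Cb^{-1/2}.
\]
Also $\|e_{\bar k}\|_4\le C\sqrt b$, since $0<a_{\bar k}<2$.

For both maps, the $e_k$ are martingale differences. The inequalities of
Burkholder and Minkowski give
$\|\sum_kw_{kb}e_k\|_4^2\le C\bar w^2\sum_k\|e_k\|_4^2\le C\bar w^2\Omega$.
\hfill$\Box$

\medskip

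{\bf Proof of Theorem \ref{th:up}.} If $D$ is bounded by a constant, the identity
transform suffices, because $H^2\le1$. We may therefore assume that $b$ is large.
By Lemma~\ref{lem:maps} and $2b\le Mb\le D$, the two transforms belong to the
stated classes. Almost sure recovery carries over to every signal by absolute
continuity. There is no issue of measurability in $\vartheta_e$, which takes
finitely many values. We apply the upper bound of Lemma~\ref{lem:chain}, taking
as pieces the first $t_0$ outputs and the epochs with $t_e<n$. Discarding the
outputs after time $n$ can only decrease the distance.

Consider the first piece, and suppose for now that the signal is constant and
equal to $\theta$. The details are exactly normal and independent of $\tilde s$,
so we need only compare $\tilde s$ with $N(t_0^{1/2}f(\theta),1)$. In the Poisson
case, (P) gives $H^2\le C/b$. In the chi-squared case, put $a=t_0m/2$. Then
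$\tilde s-t_0^{1/2}f(\theta)$ has density
$a^{a-1/2}\exp(\sqrt a\,y-ae^{y/\sqrt a})/\Gamma(a)$. The Kullback--Leibler
divergence of $N(0,1)$ with respect to this law is
\[
\log\Gamma(a)-(a-\tfrac12)\log a-\tfrac12\log(2\pi)-\tfrac12+ae^{1/(2a)},
\]
which is $O(1/a)$ by Stirling's formula. Again $H^2\le C/b$. For a general
signal, replace $\theta_i$ by $\theta_1$ on this piece. This moves the law of the
data, and the target, by a squared Hellinger distance of at most
$CL^2t_0^3/n^2$. The first piece therefore contributes at most
$C(1/b+L^2b^2/n)$.

Next, fix an epoch and condition on all earlier outputs, which determine
$\vartheta=\vartheta_e$. Write $T=T_e$ and let $\varsigma^2$ be the variance of
$F(\vartheta)$. For $i$ in the epoch, let $\delta_i$ be the natural parameter of
$\theta_i$ minus that of $\vartheta$. Put $\bar\delta=\max_i|\delta_i|$ and
$v_i=f(\theta_i)-f(\vartheta)=\varsigma\delta_i+O(\delta_i^2)$. Under i.i.d.\
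$F(\vartheta)$ data, $Z$ is standard normal and $X$ is a function of $Z$. Hence
the actual law of $Z$ and its target law have densities $e^\alpha$ and $e^\beta$
with respect to $N(0,\Id_T)$, where
\[
\alpha=\sum_i\{\varsigma\delta_i\xi_i-\kappa(\delta_i)\},\qquad
\beta=\sum_i(v_iZ_i-v_i^2/2).
\]
Suppose that $\bar\delta$ is below a small constant $\delta_0$. Under
$N(0,\Id_T)$, we have $\|e^\alpha\|_2+\|e^\beta\|_2\le2e^{CT\bar\delta^2}$.
Moreover, (\ref{eq:coup}) with $w_i=\varsigma\delta_i$ gives
\[
\|\alpha-\beta\|_4^2\le
C(\bar\delta^2\Omega+L^2b^2T/n^2+\bar\delta^4T+\bar\delta^6T^2).
\]
Now $(e^{\alpha/2}-e^{\beta/2})^2\le(\alpha-\beta)^2(e^\alpha+e^\beta)/4$ and
$\Omega\ge1$. By the Cauchy--Schwarz inequality, the conditional Hellinger
distance of the epoch satisfies
\begin{equation}
\label{eq:epoch}
H_e^2\le C(\bar\delta^2\Omega+L^2b^2T/n^2)\exp(C_3T\bar\delta^2).
\end{equation}
For $\bar\delta\ge\delta_0$ this holds trivially, since $H_e^2\le1$.

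Over the epoch and the $n_e$ observations before it, the signal varies by at most
$2Ln_e/n\le2Ln_e^{-1/2}$. The grid for $\vartheta_e$ has mesh $O(1/n_e)$, and
$\bar\delta$ is bounded because $\vartheta_e\in\I$. Bernstein's inequality
therefore gives $P(n_e^{1/2}\bar\delta>x)\le Ce^{-c_3x^2}$ for all $x>0$. Neither
$C_3$ nor $c_3$ depends on $M$. We fix $M\ge4C_3/c_3$. Since $T\le n_e/M$,
(\ref{eq:epoch}) yields
\[
(EH_e^4)^{1/2}\le C(\Omega/T+L^2b^2T/n^2).
\]

It remains to sum over the epochs. As $T_e\ge n_e/(2M)$, the times $t_e$ grow
geometrically for as long as $n_e=t_e$. If $L>0$, the later epochs all have
length of order $n^{2/3}=\nu^2$. There are thus $O(\nu)$ epochs with $t_e<n$, and
their total length is at most $2n$.

For the calibrated Haar transform, $\Omega/T=1/b$ in every epoch, so the total is
at most $C(\nu/b+L^2b^2/n)$. If $L>0$, then $n=\nu^3$, and $b\le\nu^{4/3}$ gives
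$b^2/n\le\nu/b$. The total is therefore $O(\nu/D)$.

For the elastic transform, $b\le\nu^{2/3}$. For large $n$, only $O(\log b)$
epochs have $T_e<b^2$, and each of them has $\Omega/T=1/b$. The others have
$\Omega/T=1/b^2+b/T_e$. The terms $b/T_e$ sum to $O(1/b)$ over the phase of
geometric growth and, if $L>0$, to $O(b/\nu)$ afterwards. The total is at most
\[
C\Big(\frac{\nu}{b^2}+\frac{\log b}{b}+\frac b\nu+\frac{L^2b^2}{n}\Big).
\]
Since $b\le\nu^{2/3}$, each term is $O(\nu/b^2)=O(\nu/D^2)$. \hfill$\Box$

\end{document}
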